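# Solving the Steiner Tree Problem with Admissible Heuristics at Small Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

The Steiner tree problem asks for a cheapest sub-graph that connects given terminals. The algorithm DS\* of Fichte, Hecher, and Schidler solves it by best-first search. It is correct for every admissible heuristic, but may repeat its work exponentially often. Let $M$ be the number of states that DS\* generates, without pruning and under the least favorable tie-breaking. Let $W$ be the work of that search if no state were expanded twice. The known remedies from path search either take quadratic time or multiply both the heuristic calls and the work by $\log C$, where $C$ is the optimal cost.

We show that, for every admissible heuristic and every $\varepsilon\in(0,1]$, an optimal tree can be found with at most $(1+\varepsilon)M$ heuristic calls and little repeated work. For positive integer costs, our algorithm is deterministic and needs one shortest path computation and $O(\varepsilon^{-1}W\log C\log M)$ further steps. For positive real costs, $n$ vertices, and $k+1$ terminals, a randomized version needs $O(\varepsilon^{-1}W(k+\log n)^4)+(n/\varepsilon)^{O(1)}$ expected steps at unit-cost arithmetic, whatever the magnitude of the costs.

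## 1 Introduction

In the *Steiner tree problem (STP)*, one is given a graph with positive edge costs and a set of *terminals*, and seeks a cheapest tree that contains all terminals. The problem is NP-hard and arises in network and chip design, where the terminals are often few.

For such instances, the classical method is the dynamic program of Dreyfus and Wagner [2], refined by Erickson, Monma, and Veinott [3]. It fills a table indexed by a vertex and a set of terminals. Hougardy, Silvanus, and Vygen [10] turned it into the Dijkstra-Steiner algorithm, a goal-oriented search that uses a *consistent* lower bound to skip much of the table. Fichte, Hecher, and Schidler [5] introduced the variant DS\*. Their main theorem states that DS\* terminates with the optimum for every *admissible* heuristic, that is, for every lower bound. This allows strong but expensive bounds from linear programming. The price is that table entries can be corrected over and over. The runtime bound in [5] is $O(|R|(|V|+2^{|R|})^{|V|+|R|})$ for vertex set $V$ and terminal set $R$.

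**Contributions.** We keep the hypothesis of that theorem and add two guarantees to its conclusion. Both refer to DS\* without pruning, which is the version analyzed in the proof in [5]. The number $M$ counts the states that DS\* generates under the least favorable tie-breaking, and $W$ is the work of a single pass over the states it expands (Definition 1). Let $C$ be the optimal cost, $k=|R|-1$, and $L=k+\lfloor\log_2 n\rfloor+1$.

1. Our algorithm calls the heuristic at most $(1+\varepsilon)M$ times. For integer costs, its remaining work is within a factor $O(\varepsilon^{-1}\log C\log M)$ of $W$.
2. The dependence on the costs can be removed while keeping the bound on calls. For real costs, the factor is $O(\varepsilon^{-1}nL^3)$ deterministically. With randomization, it is $O(\varepsilon^{-1}L^4)$ in expectation, up to an additive polynomial in $n/\varepsilon$.
3. If costs are integers and a heuristic call takes at most $t$ steps, for a known $t$, the total runtime can be made $(1+\varepsilon)tM+O(\varepsilon^{-1}W\log C)$.

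These bounds leave out one initial shortest path computation. The precise statements are Theorems 8 and 9.

**Algorithms for inconsistent heuristics.** For shortest paths, Martelli [13] showed that A\* can need exponentially many expansions. His algorithm B and Mérő's B′ [15] need quadratically many. An exponent of $1.5$ was announced in [17], but according to [16] it rests on an unstated assumption. The best general result we know, and the work closest to ours, is *Budgeted Graph Search* (BGS) of Helmert, Lattimore, Lelis, Orseau, and Sturtevant [9]. It performs a binary search over cost thresholds with budgeted probes and loses a factor $O(\log C)$ for integer costs. A probe above $C$ may spend its whole budget on states that A\* never sees. The loss therefore affects the heuristic calls as well, even with caching (Example 6).

The table lists the overheads. The results of [9, 13] concern paths, and we list them as if they carried over to trees without loss.

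| Algorithm | Calls divided by $M$ | Other work divided by $W$ |
|---|---|---|
| DS\* [5] | $1$ | exponential in $W$ |
| B [13] | $1$ | $O(M)$ |
| BGS [9], integer costs | $O(\log C)$ | $O(\log C)$ |
| Here, integer costs | $1+\varepsilon$ | $O(\varepsilon^{-1}\log C\log M)$ |
| Here, real costs, randomized | $1+\varepsilon$ | $O(\varepsilon^{-1}L^4)$, plus an additive polynomial |

In total runtime, BGS corresponds to $O((tM+W)\log C)$. For fixed $\varepsilon$, our third result is never asymptotically worse, and it saves the factor $\log C$ when heuristic calls dominate.

We take threshold probes and doubling budgets from [9], and the yardstick behind $M$ from [13]. Our treatment of real costs follows Megiddo's parametric search [14] and selection in sorted lists [6]. What we add is a separate, much smaller budget for *new* heuristic calls, a recursion in which almost every aborted probe pays for itself, and pivot rules that exploit the structure of the Steiner table.

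**Worst-case bounds.** Without heuristics, the base $3$ of the Dreyfus-Wagner algorithm has been lowered to $2$ or nearly $2$, at the expense of larger factors in $n$ or in the costs [1, 7, 18]. Hajiaghayi and Mittal [8] recently obtained time $2^{o(n)}$ for costs of at most $n^{1-\delta}$ bits. We do not improve these bounds. Ours depend on the quality of the heuristic on the given instance.

## 2 Preliminaries

**Networks and Steiner trees.** A *network* $N=(V,E,\sigma)$ is a connected simple graph with $n$ vertices, $m$ edges, and costs $\sigma:E\to\mathbb R_{>0}$. We fix terminals $R\subseteq V$ and a root $r\in R$, and let $K=R\setminus\{r\}$ and $k=|K|\ge1$. A *Steiner minimal tree (SMT)* for $S\subseteq V$ is a cheapest tree containing $S$. Its cost is $\operatorname{csmt}(S)$, and $C=\operatorname{csmt}(R)$. We put $\lambda=\lfloor\log_2n\rfloor+1$, so that $L=k+\lambda\ge3$. Inside $O$-notation, logarithms are at least $1$.

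**Tuples and derivations.** The search states are *tuples* $(u,I)$ with $u\in V$ and $\emptyset\ne I\subseteq K$. There are fewer than $2^L$ of them. The *goal* is $\gamma=(r,K)$. As in [4, 11], a *derivation* is a finite tree built from the following rules.

- *Initial tuple:* $(z,\{z\})$ has cost $0$ for each $z\in K$.
- *Move:* from $(u,I)$ at cost $c$ and an edge $\{u,v\}$, obtain $(v,I)$ at cost $c+\sigma(\{u,v\})$.
- *Join:* from $(u,I)$ and $(u,J)$ at costs $c$ and $c'$, where $I\cap J=\emptyset$, obtain $(u,I\cup J)$ at cost $c+c'$.

The goal is never used as a premise. The edges in a derivation of $(u,I)$ connect $I\cup\{u\}$, so every derivation of $\gamma$ costs at least $C$. If it costs exactly $C$, its edges form an SMT. Only finitely many derivations stay below any given cost.

**Heuristics.** A function $h^*:V\times2^R\to\mathbb R_{\ge0}$ is *admissible* if $h^*(u,J)\le\operatorname{csmt}(J\cup\{u\})$ whenever $r\in J$. For $x=(u,I)$, we write $h(x)=h^*(u,R\setminus I)$. Throughout, $h^*$ is admissible, so $h(\gamma)=0$. A tuple $x$ with tentative cost, or *label*, $l(x)$ has the *key* $l(x)+h(x)$.

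**Calls and steps.** A tuple is *generated* when it receives a label. The first time this happens to a tuple, we *call* the heuristic and store its value permanently. Thus the number of calls is the number of distinct tuples ever generated. All other work is counted in *steps*. A step is a constant number of arithmetic operations, comparisons, random choices, and dictionary or heap operations. With tries, binary heaps, and unit-cost arithmetic, it takes time $O(L)$.

## 3 Solving the Steiner Tree Problem with Admissible Heuristics

We first determine which tuples DS\* visits. Then we consider searches with a fixed cost threshold, and finally combine such searches into the new algorithm.

### 3.1 The DS\* algorithm

DS\* starts with the initial tuples in a queue. It repeatedly removes a tuple of least key and *expands* it, by applying all moves and all joins with tuples expanded before. A tuple whose label is set or lowered enters the queue, even if it has already been expanded. The search stops when $\gamma$ is removed.

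**Definition 1.** A derivation is *$\theta$-bounded* if $c+h(y)\le\theta$ for each of its sub-derivations, itself included, where $y$ is the derived tuple and $c$ the cost. Let $X(\theta)$ be the set of tuples with a $\theta$-bounded derivation, and let $g_\theta(x)$ be the least cost of such a derivation of $x$. Let $Y(\theta)\supseteq X(\theta)$ consist of the initial tuples and all tuples obtained by one move or join from $X(\theta)\setminus\{\gamma\}$. Writing $X_u(\theta)$ for the tuples of $X(\theta)$ at vertex $u$, let
$$W(\theta)=k+\sum_{(u,I)\in X(\theta)}\Bigl(1+\deg(u)+\min\{|X_u(\theta)|,\,2^{k-|I|}\}\Bigr).$$
Finally, $M=|Y(C)|$ and $W=W(C)$.

The minimum accounts for finding join partners, either by scanning the tuples at $u$ or by trying the subsets of $K\setminus I$. We have $M\le W\le k+2^k(n+2m)+3^kn$.

**Lemma 2.**

1. $X(\theta)$, $Y(\theta)$, and $W(\theta)$ are non-decreasing in $\theta$.
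2. $\gamma\in X(\theta)$ if and only if $\theta\ge C$. In that case $g_\theta(\gamma)=C$.
3. If $\theta<C$, then $W(\theta)\le3|Y(\theta)|^2$.

*Proof.* Item 1 is immediate.

For Item 2, it suffices to give a $C$-bounded derivation of $\gamma$ of cost $C$. Root an SMT at $r$. All its leaves are terminals. Proceed bottom-up: at a vertex $u$, move the tuple of each child to $u$ and join the results one at a time, including $(u,\{u\})$ if $u\in K$. A sub-derivation of $(u,I)$ with cost $c$ consists of some complete branches below $u$. Deleting these branches leaves a tree of cost $C-c$ that contains $u$ and $R\setminus I$. Hence $h(u,I)\le C-c$.

For Item 3, we have $\gamma\notin X(\theta)$. So each of $k$, $|X(\theta)|$, and $1+\deg(u)$ for $(u,I)\in X(\theta)$ is at most $|Y(\theta)|$. ∎

**Proposition 3.** DS\* without pruning generates only tuples of $Y(C)$, and it generates all of $Y(\theta)$ for each $\theta<C$. If $\gamma$ loses all ties, it generates exactly $M$ tuples.

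*Proof.* Suppose that, at the start of an iteration, all queued tuples other than $\gamma$ have keys above $\theta$. We claim that $l(x)\le g_\theta(x)$ for all $x\in X(\theta)$, and that all of $Y(\theta)$ has been generated. Use induction on $\theta$-bounded derivations. A premise has key at most $\theta$, so it is not queued and was expanded after its last change of label. Hence every rule with such premises has been applied to their current labels. For a join, this happened at the later of the two expansions. The claim follows.

By the claim for $\theta=C$ and Lemma 2, the least key in the queue never exceeds $C$. By induction over the run, every label is then the cost of a derivation whose proper sub-derivations are $C$-bounded, and every expanded tuple lies in $X(C)$.

When $\gamma$ is removed, all keys in the queue are at least $C$, so the claim applies to every $\theta<C$. If $\gamma$ loses all ties, it applies to $\theta=C$. ∎

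Thus DS\* makes at most $M$ calls. Its other work can be far larger than $W$, as an undirected version of Martelli's construction [13] shows.

**Example 4.** There are instances with two terminals and $W=O(n)$ on which DS\* performs at least $2^{n/2-1}$ expansions. See Appendix A.

### 3.2 Sweeps with a fixed threshold

If $C$ were known, one pass would suffice. Listing 1 treats the terminal sets in order of size, as in [3], and drops tuples whose key exceeds a threshold. To *offer* a value to a tuple means to make it the label, with back pointers, unless the tuple already has a label that is at least as small. Ties are broken by a fixed order.

**Listing 1: Sweep(θ)**

```
1  clear all labels; give each initial tuple the label 0
2  for i = 1,...,k and each set I of size i that has a labeled tuple:
3     while some labeled tuple (u,I) is unprocessed:
4        process such a tuple x = (u,I) of least label
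5        if l(x) + h(x) > θ then reject x, else accept x
6        if x is accepted and x ≠ γ:
7           for each edge {u,v}: offer l(x) + σ({u,v}) to (v,I)
8           for each accepted (u,J) with I ∩ J = ∅:
               offer l(x) + l(u,J) to (u, I ∪ J)
```

We call Lines 3–8 the *block* of $I$. We count one step for each initial tuple, accepted tuple, scanned edge, and candidate set $J$. Rejecting a tuple is charged to the step that labeled it.

**Lemma 5.** Sweep$(\theta)$ accepts exactly $X(\theta)$, with labels $g_\theta$. It generates exactly $Y(\theta)$ and takes at most $W(\theta)$ steps. If $\theta<C$, it rejects some tuple, and the least rejected key $\operatorname{next}(\theta)$ satisfies $\operatorname{next}(\theta)\le C$ and $X(\operatorname{next}(\theta))\supsetneq X(\theta)$.

*Proof.* Within a block, tuples are processed in non-decreasing order of labels, and joins only reach larger sets. So processed labels are final. By induction over the run, each accepted label is the cost of a $\theta$-bounded derivation.

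Conversely, consider a $\theta$-bounded derivation of $x$ with cost $c$. By induction, its premises are accepted with labels at most their costs. If $x$ is initial or the last rule is a join, then $l(x)\le c$ before the block of $x$ starts. If the last rule is a move from $y$, then either $y$ is processed first and offers at most $c$, or $x$ is processed first and $l(x)\le l(y)\le c$. In all cases $x$ is accepted with label at most $c$. The statements on $Y(\theta)$ and $W(\theta)$ follow.

Let $\theta<C$. If no rejected key were at most $C$, then Sweep$(C)$ would run like Sweep$(\theta)$ and miss $\gamma$, contrary to Lemma 2. A tuple rejected with key $f$ has an $f$-bounded derivation, so it lies in $X(f)\setminus X(\theta)$. ∎

Replacing $\theta$ by $\operatorname{next}(\theta)$ repeatedly, as in iterative deepening [12], wastes no calls but may take about $M$ sweeps. Binary search needs fewer sweeps but wastes calls.

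**Example 6.** There are instances with two terminals, integer costs, and $\log C=\Theta(M)$ on which the basic version of BGS [9, Algorithm 3] generates $\Omega(M\log C)$ distinct tuples. See Appendix A.

### 3.3 The frugal Dijkstra-Steiner (FDS) algorithm

Our algorithm works through an interval $(a,b]$ of thresholds, where $a<C$ is already known. It first tries Sweep$(b)$ with a generous limit on steps and a small limit on calls. Stored heuristic values do not count against the second limit. If the attempt is aborted, the interval is split and its parts are treated from left to right.

**Definition 7.** A *splitter* with parameters $p,P\ge1$ receives $a<b$, where $a<C$ and Sweep$(a)$ has been completed before. It returns either a *pivot* $\pi$ with $a<\pi<b$, or the answer *safe*, the latter only if $b\le C$. It makes at most $p$ calls, all on tuples of $Y(b)$. It takes $O(s+P)$ steps, where $s$ is the number of steps of Sweep$(a)$.

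Listing 2 takes a splitter, a depth limit $D$, and numbers $\varepsilon\in(0,1]$ and $\eta\ge0$. We use $\eta=0$ except in Theorem 9. Let $U$ be the sum of the distances from $r$ to the terminals. It is computed in $O(m)$ steps and satisfies $C\le U\le kC$.

**Listing 2: The FDS algorithm**

```
   Whenever a completed sweep has accepted γ, retrace the tree and stop.

1  θ ← 0; Sweep(θ)
2  while the last sweep generated fewer than M₀ = 2pD/ε tuples:
      θ ← next(θ); Sweep(θ)
3  M' ← number of calls so far; W' ← most steps of any sweep so far
4  Search(0, U)

   Search(a, b):
5     α ← ⌊ε (M' + ηW') / (2D)⌋
6     run Sweep(b), aborting just before its (α+1)-th call
         or its (2W'+1)-th step
7     if the sweep was aborted:
8        ask the splitter about (a, b)
9        if the answer is safe: run Sweep(b) without limits
10       else, with pivot π: Search(a, π); Search(π, b)
11    add the calls of this invocation's sweeps (Lines 6 and 9) to M';
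      raise W' to the number of steps of either sweep, if that is larger
```

The counters $M'$ and $W'$ are global. The invocation in Line 4 has depth $1$. If an invocation of depth $D$ receives a pivot, we *abandon* the recursion and resume the loop in Line 2, ignoring its condition, until $\gamma$ is accepted. This can only happen with the randomized splitter.

Theorems marked with ⋆ are proved in Appendix B.

**Theorem 8 (⋆, main result).** Let $(N,R)$ be an instance of STP with root $r$, let $h^*$ be admissible, and let $\varepsilon\in(0,1]$. With $\eta=0$ and each of the splitters of Section 4, FDS terminates, returns an SMT, and makes at most $(1+\varepsilon)M$ heuristic calls. The number of steps is

- (a) $O(\varepsilon^{-1}W\log C\log M+m)$ for integer costs, deterministically;
- (b) $O(\varepsilon^{-1}WnL^3+m)$ for real costs, deterministically;
- (c) $O(\varepsilon^{-1}WL^4+\varepsilon^{-3}n^3L^9)$ in expectation for real costs.

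In (c), optimality and the bound on calls hold for every outcome of the random choices.

*Proof (Idea).* An invocation with $b>C$ never returns. So there are at most $D$ of them, and their small limits bound the waste. Any other aborted sweep either doubles a lower bound on $W$ or discovers $\alpha$ new tuples of $Y(C)$. Hence $M'$ or $W'$ passes a power of two every $O(D/\varepsilon)$ invocations.

If the price of a call is known, a positive $\eta$ removes the factor $\log M$.

**Theorem 9 (⋆).** Let the costs be integers, let $h^*$ be admissible, and let $\varepsilon\in(0,1]$. Suppose that a call takes at most $t\ge1$ steps, for a given $t$. With suitable parameters, FDS deterministically finds an SMT in
$$(1+\varepsilon)\,tM+O(\varepsilon^{-1}W\log C+m)$$
steps, heuristic calls included.

## 4 Implementation of the Splitter

### 4.1 Integer costs

Here $a$, $b$, and $C$ are integers. The splitter answers *safe* if $b=a+1$, and returns $\lfloor(a+b)/2\rfloor$ otherwise. We take $p=P=1$ and $D=\lceil\log_2U\rceil+1$. Then the recursion is never abandoned. Since $k\le C$, we have $U\le C^2$ and $D=O(\log C)$.

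### 4.2 Real costs

Now we split at thresholds where the sweep changes. Let $\tau(x)$ be the least $\theta$ with $x\in X(\theta)$, or $\infty$ if there is none. For an interval with ends $a<b$, the *breakpoints* of a set $I$ are
$$B_I=\{\tau(u,I):u\in V,\ a<\tau(u,I)<b\}.$$
Note that $|B_I|\le n$. The splitter first repeats Sweep$(a)$, which needs no calls, and records the labels with which each block starts. A set $I$ is *open* if its block rejects a key smaller than $b$.

**Lemma 10.** If no set is open, then $b\le C$. Otherwise, let $i$ be the least size of an open set, and let $\mathcal A$ be the family of open sets of size $i$. Then:

1. $B_I=\emptyset$ for all $I\notin\mathcal A$ with $|I|\le i$.
2. For $I\in\mathcal A$, the least key rejected in the block of $I$ is $\min B_I$.
3. For $I\in\mathcal A$, the set $B_I$ can be computed in $O(nm)$ steps with at most $n$ calls, all on tuples of $Y(b)$.

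*Proof.* If no set is open, then $b\le\operatorname{next}(a)\le C$.

Otherwise, let $a\le\theta<b$. Apart from initial tuples, the starting labels of a block come only from blocks of smaller sets. By induction on $|I|$, each block with $|I|\le i$ starts in Sweep$(\theta)$ as it does in Sweep$(a)$, and makes the same decisions unless $I$ is open. By Lemma 5, this gives Item 1.

For $I\in\mathcal A$, we can therefore run the block of $I$ at threshold $\theta$ in isolation, omitting Line 8 of Listing 1. This takes $O(m)$ steps and generates only tuples $(u,I)\in Y(b)$. Let $f$ be the least key it rejects, or $\infty$ if there is none. The block behaves identically for all thresholds in $[\theta,\min\{f,b\})$, and a tuple rejected with key $f$ lies in $X(f)$. So $f$ is the least element of $B_I$ above $\theta$ if $f<b$, and otherwise there is no such element. Starting at $\theta=a$ and iterating gives Items 2 and 3. ∎

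We call $i$ the *level* of the interval. By Lemma 10, it is the least size of a set with a breakpoint, and $\mathcal A$ consists of all sets of that size with a breakpoint. Both of the following splitters answer *safe* if no set is open.

**Deterministic splitter.** Return a median of the values $\min B_I$ for $I\in\mathcal A$. We take $p=P=1$ and $D=2nkL+1$.

**Randomized splitter.** Choose $I\in\mathcal A$ uniformly, compute $B_I$, and return its $\lceil|B_I|/2\rceil$-th smallest element $\mu_I$. We take $p=n$, $P=nm$, and $D=4L^3$.

**Lemma 11.** With the deterministic splitter, the recursion is never abandoned. With the randomized splitter, it is abandoned with probability at most $2^{-L}$.

*Proof.* Along a path of the recursion tree, all sets $B_I$ shrink, so the level never decreases. There are at most $k$ levels.

For the deterministic splitter, fix a level $i$ and let $\Psi=\sum_{|I|=i}|B_I|$. While the level is $i$, we have $1\le\Psi\le n|\mathcal A|\le2^L$. In either child interval, at least half of the sets in $\mathcal A$ lose their least breakpoint. Thus each pivot multiplies $\Psi$ by at most $1-1/(2n)$. A path has at most $1+2nL\ln2\le2nL$ pivots per level, and so fewer than $D$ in total.

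For the randomized splitter, call a pivot $\pi$ *balanced* if at least $|\mathcal A|/4$ sets $J\in\mathcal A$ have $\mu_J\le\pi$ and at least $|\mathcal A|/4$ have $\mu_J\ge\pi$. Whatever happened before, a pivot is balanced with probability at least $1/2$.

Now let $\Psi$ be the sum, over $|I|=i$, of the number of binary digits of $|B_I|$, where $0$ has none. While the level is $i$, we have $1\le\Psi\le\lambda|\mathcal A|\le2^L$. After a balanced pivot, in either child at least $|\mathcal A|/4$ sets $J$ keep at most $\lfloor|B_J|/2\rfloor$ breakpoints. So $\Psi$ is multiplied by at most $1-1/(4\lambda)$. A path has at most $1+4\lambda L\ln2\le4\lambda L$ balanced pivots per level, and at most $4k\lambda L\le L^3$ in total.

Fix a number $\theta$. The invocations with $a<\theta\le b$ form a path. If it has at least $s$ pivots and $j$ of the first $s$ are balanced, let $Z_s=2^{-j}$. Otherwise let $Z_s=0$. Then $\mathbb E Z_{s+1}\le\frac34\mathbb E Z_s$ and $Z_0=1$. If the path has $D$ pivots, then $Z_D\ge2^{-L^3}$. By Markov's inequality, this has probability at most
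$$2^{L^3}(3/4)^{4L^3}=(81/128)^{L^3}\le2^{-L^3/2}\le2^{-2L}.$$
Every upper end $b$ is either $U$ or a value of $\tau$. A union bound over these at most $2^L$ choices of $\theta$ completes the proof. ∎

## 5 Conclusion and Future Work

An admissible heuristic can guide the search for a Steiner tree with at most $1+\varepsilon$ times the calls that DS\* may need, and without exponential repetition of work. The remaining overhead is polylogarithmic for integer costs, and it can be made independent of the costs.

Our yardstick counts all tuples that tie with the optimum and ignores pruning. With favorable ties or strong pruning, DS\* can make fewer than $M$ calls. We have not run experiments. Two questions remain open: whether $\varepsilon=0$ is compatible with near-linear work, and whether the bound of Theorem 8(c) can be reached deterministically.

## Appendix A: Details of the Examples

Both examples have $k=1$, so we identify tuples with vertices.

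### A.1 Example 4

Take vertices $v_0,\dots,v_q,w_1,\dots,w_q,r$ with terminals $v_0$ and $r$, and let $\Delta=2^q+2q$. The edges $\{v_{i-1},w_i\}$ and $\{w_i,v_i\}$ cost $1$, the edge $\{v_{i-1},v_i\}$ costs $2+2^{q-i}$, and $\{v_q,r\}$ costs $(q+1)\Delta$. Let $h(w_i)=(q+1-i)\Delta$ and $h=0$ elsewhere. This is admissible, and $W=O(q)$.

All labels except that of $r$ stay below $\Delta$. So DS\* prefers any $v_i$, then the $w_i$ of largest index, and takes $r$ last. Moves towards $v_0$ never lower a label.

Call $v_j$ and $w_j$ *later* than $v_i$ if $j>i$. Suppose that $v_i$ is expanded with label $c$ while no later vertex is queued, and that each later vertex $y$ is unlabeled or has label at least $c+\operatorname{dist}(v_i,y)+2^{q-i}$. We claim that $v_q$ is expanded $2^{q-i}$ times before $r$ or any $w_j$ with $j\le i$ is selected. Moreover, each later vertex $y$ is then outside the queue and has label $c+\operatorname{dist}(v_i,y)$.

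This is trivial for $i=q$. For $i<q$, the vertex $v_{i+1}$ is expanded first with label $c+2+2^{q-i-1}$ and then, after $w_{i+1}$, with label $c+2$. The induction hypothesis applies both times. For $i=0$, we get $2^q=2^{n/2-1}$ expansions of $v_q$.

### A.2 Example 6

Let $q\ge3$. Attach disjoint paths $S_0,\dots,S_q$ to a terminal $z$. The path $S_0$ has $q$ vertices and ends in $r$, and the others have $3q$ vertices. The edge from $z$ to $S_j$ costs $2^q+3q(q-j)$, and all other edges cost $1$. Choose $h$ so that, with shortest-path labels, $z$ and $S_0$ have key $C$, while $S_j$ has key $C+2^j$ for $j\ge1$. This is admissible, because every vertex other than $z$ is at distance at least $2^q$ from $z$. We have $M=2q+1$ and $\log C=\Theta(q)$.

BGS expands tuples in order of labels. After a probe exceeds its budget, it lowers its upper bound to the largest key seen within the threshold. Its last iteration has lower bound $C$ and a budget between $q$ and $2q+2$. It therefore probes $2C,\ C+2^{q-1},\dots,C+2$. These probes exhaust the budget on $S_q,S_{q-1},\dots,S_1$, respectively. Together they generate $\Omega(q^2)$ distinct tuples.

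## Appendix B: Correctness and Runtime of FDS

The following three lemmas hold for every splitter and every $D\ge1$.

**Lemma 12 (Invariant).** All sweeps in Lines 1–2 of Listing 2 have thresholds at most $C$. Search$(a,b)$ is entered only if $a<C$ and Sweep$(a)$ has been completed. It reaches Line 11 only if $b<C$ and Sweep$(b)$ has been completed. During the recursion, $M_0\le M'\le M$ and $W'\le W$. FDS terminates with an SMT.

*Proof.* The first statement follows from Lemma 5. By Lemmas 2 and 5, a completed sweep that does not stop the algorithm has a threshold below $C$.

An invocation reaches Line 11 only after Sweep$(b)$ was completed, in Line 6, in Line 9, or, by induction, within Search$(\pi,b)$. This gives the exit condition. The entry condition holds for the root by Line 1. A left child inherits it, and a right child obtains it from the exit condition of its sibling.

Thus $M'$ and $W'$ only account for sweeps with thresholds below $C$. Their calls concern distinct tuples of $Y(C)$, and each has at most $W$ steps. Line 2 ensures $M'\ge M_0$.

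The recursion tree is finite, and its root cannot return because $U\ge C$. So either a completed sweep accepts $\gamma$, or the recursion is abandoned. In the second case, the resumed loop accepts $\gamma$ within $M$ sweeps by Lemma 5. In both cases the label of $\gamma$ is $C$, so retracing yields an SMT. ∎

**Lemma 13 (Calls).** FDS makes at most $M+\varepsilon(M+\eta W)$ calls.

*Proof.* At most $M$ calls concern tuples of $Y(C)$. Any other call is made in Line 6 or Line 8 of an invocation with $b>C$. Such an invocation never returns. Hence all of them are on the stack when the recursion ends, and there are at most $D$. Each makes at most $\alpha+p$ calls in these lines. By Lemma 12,
$$\alpha\le\frac{\varepsilon(M+\eta W)}{2D}\qquad\text{and}\qquad p=\frac{\varepsilon M_0}{2D}\le\frac{\varepsilon M}{2D}.$$
Summing over these invocations proves the claim. ∎

**Lemma 14 (Steps).** Before the recursion starts, Lines 1–2 take $O(\min\{M_0W,\ M_0^3+W\})$ steps. The recursion takes

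1. $O(\varepsilon^{-1}D\,(W\log M+PL))$ steps if $\eta=0$, where the term $PL$ can be dropped if $P=1$;
2. $O(\varepsilon^{-1}D\,(W+M/\eta))$ steps if $\eta>0$ and $P=1$.

*Proof.* In Lines 1–2, the set $X(\theta)$ grows strictly, and all sweeps but the last have $|Y(\theta)|<M_0$. So there are at most $M_0+2$ sweeps. Each takes at most $W$ steps, and each but the last takes at most $3M_0^2$ steps by Lemma 2.

For the recursion, let $\Phi=M'+\eta W'$. Both $\Phi$ and $W'$ are non-decreasing and change only in Line 11. Since $\varepsilon\Phi/(2D)\ge p\ge1$, Line 5 gives $\alpha\ge\varepsilon\Phi/(4D)$. An *epoch* is a maximal period in which $i=\lfloor\log_2\Phi\rfloor$ and $j=\lfloor\log_2W'\rfloor$ are constant. An invocation *fails* if its sweep in Line 6 is aborted.

*Invocations per epoch.* Consider the failing invocations that start in an epoch $(i,j)$. At most $D$ of them are on the stack when the epoch ends. This includes the one whose Line 11 ends it.

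Each of the others executes Line 11 without ending the epoch. Its sweep was not aborted by the step limit, since Line 11 would then raise $W'$ to at least $2^{j+1}$. So it made $\alpha\ge\varepsilon2^i/(4D)$ calls, and it raises $\Phi$ by at least that much. As $\Phi$ stays in $[2^i,2^{i+1})$, there are at most $4D/\varepsilon$ such invocations.

Every invocation that starts in the epoch, other than the root, is a child of a failing invocation. The parent either started in the epoch or was on the stack when the epoch began. Hence at most $1+2(4D/\varepsilon+2D)=O(D/\varepsilon)$ invocations start in the epoch.

*Steps per invocation.* When Search$(a,b)$ starts, a completed Sweep$(a)$ is already accounted for in $W'$. So Lines 5–8 take $O(2^j+P)$ steps. The same bound covers Line 9 if that sweep has at most $2^{j+1}$ steps. A longer sweep in Line 9 either stops the algorithm or raises $\lfloor\log_2W'\rfloor$ by setting $W'$ to its own length. These lengths are at most $W$, because $b\le C$. Apart from the last one, they lie in distinct ranges $[2^s,2^{s+1})$, so they sum to $O(W)$.

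The recursion therefore takes
$$O\Bigl(W+\frac D\varepsilon\sum_{\text{epochs }(i,j)}(2^j+P)\Bigr)$$
steps.

*Summing over epochs.* Every epoch is the first with its value of $j$ or the first with its value of $i$. Over epochs of the first kind, the terms $2^j$ sum to at most $2W$.

If $\eta=0$, there are at most $1+\log_2M$ epochs of the second kind, each with $2^j\le W$. There are $O(\log M+\log W)=O(L)$ epochs in all. If $P=1$, then $P\le2^j$ in every epoch. This gives Item 1.

If $\eta>0$, then $2^j\le\Phi/\eta<2^{i+1}/\eta$ and $2^i\le M+\eta W$. So the epochs of the second kind contribute at most $4(M/\eta+W)$. This gives Item 2. ∎

We can now prove the two theorems.

**Proof of Theorem 8.** Termination and optimality follow from Lemma 12. Lemma 13 with $\eta=0$ gives the bound on calls. Neither lemma depends on random choices. Computing $U$ and retracing the tree take $O(m)$ steps.

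(a) We have $p=P=1$ and $D=O(\log C)$, and the recursion is never abandoned. By Lemma 14, Lines 1–2 take $O(\varepsilon^{-1}DW)$ steps and the recursion takes $O(\varepsilon^{-1}DW\log M)$ steps.

(b) By Lemma 11, the same calculation applies with $D=O(nL^2)$. We use $\log M=O(L)$.

(c) Here $D=4L^3$ and $M_0=8nL^3/\varepsilon$. Lines 1–2 take $O(\varepsilon^{-3}n^3L^9+W)$ steps. The recursion takes $O(\varepsilon^{-1}L^4(W+nm))$ steps, and $nm\le n^3$. If it is abandoned, the resumed loop takes $O(MW)=O(2^LW)$ steps. By Lemma 11, this adds $O(W)$ to the expectation. ∎

**Proof of Theorem 9.** Run FDS with the integer splitter, with a number $\delta\in(0,1]$ in place of $\varepsilon$, and with $\eta=D/(\delta^2t)$. By Lemma 13, the calls take at most
$$t\bigl(M+\delta M+\delta\eta W\bigr)=(1+\delta)\,tM+DW/\delta$$
steps. By Lemma 14, everything else takes
$$O\bigl(\delta^{-1}D(W+M/\eta)+m\bigr)=O\bigl(DW/\delta+\delta\,tM+m\bigr)$$
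steps. Since $D=O(\log C)$, choosing $\delta$ as a sufficiently small constant multiple of $\varepsilon$ proves the theorem. ∎
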